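\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Qq{\mathbb{Q}}
\def\Rr{\mathbb{R}}
\def\Rc{\mathcal{R}}
\def\Cc{\mathcal{C}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\Xc{\mathcal{X}}
\def\Oc{\mathcal{O}}
\def\EE{\mathcal{E}}
\def\xb{\mathbf{x}}
\def\KL{\mathrm{KL}}
\def\alg{\mbox{HExp$^2$}}

\title{Exact Regret--Communication Trade-offs for\\ Collaborative Bandits over Noisy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted collaborative bandit model, each agent sees only its own rewards but is judged on a weighted average of everyone's rewards. Over perfect links, about two rounds of communication are known to suffice for order optimal regret. We determine the exact asymptotic trade-off between regret and communication when the agents talk over a memoryless network with any topology and independent noise at the receivers. The trade-off is governed by an explicit constant $\Gamma$. An expected communication budget of $\Gamma^{-1}\log T$ is necessary for subpolynomial regret, and it is sufficient for the exact centralized regret constant on every instance. With a smaller budget $b\log T$, the best regret exponent is $1-b\Gamma$. These results rest on a decentralized version of the Graves--Lai theorem, which we prove for general teams with private observations: the attainable logarithmic guarantees are characterized by linear programs that couple different instances.
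\end{abstract}

\section{Introduction}

A bandit learner with horizon $T$ must keep sampling arms that look inferior until the probability of being wrong about them is roughly $1/T$. The price of this evidence is known exactly. \citet{LR85} computed it for independent arms, and \citet{GL97} expressed it for general structured problems as $\log T$ times the value of a linear program. Both results assume that one learner sees all the data.

The collaborative model of \citet{SSY21} and \citet{RVK22} drops this assumption. There are $M$ agents and $K$ arms. An agent observes only its \emph{local} rewards, while its regret is measured in \emph{mixed} rewards, which average the local rewards of all agents with known weights. No agent can in general find its best arm alone. The basic question is therefore how much communication optimal regret requires.

With perfect links very little is needed, because a broadcast message is at once known to everybody. Noise removes this guarantee. After a short exchange, two agents may hold different pictures of the instance. Each may then see local rewards that confirm its own picture, although the true instance calls for other arms. Further exploration cannot reveal such an error. The agents need evidence about one another as well as about the arms. This paper computes the exact price of that evidence.

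\subsection{Related Work and Contribution}

\citet{SSY21} studied regret plus communication cost for a special family of weights. \citet{RVK22} introduced general weights and proved a regret lower bound $c^*\log T$. \citet{SV24} matched it up to an absolute constant with their algorithm CExp$^2$, which uses $2+o(1)$ communication rounds in expectation. All three works assume a server that relays real numbers without error.

We allow a noisy network with relays, broadcast and interference, and a cost that may count rounds, messages or energy. Protocols may be interactive, share randomness, and convey information through timing and silence. Our results are as follows.

\emph{A decentralized Graves--Lai theorem} (Theorem~\ref{the:team}). For teams with private observations, under a signalling condition and a continuity condition, we characterize all continuous functions $r$ for which a loss of $(r(\theta)+o(1))\log T$ is attainable at every instance $\theta$. The loss may be a vector. In the collaborative model this gives the whole region of continuous, instance-dependent guarantees on regret and communication.

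\emph{A sharp threshold} (Theorem~\ref{the:main}). We solve this characterization for a communication budget $b\log T$ that is common to all instances. The threshold is $b=1/\Gamma$, where $\Gamma$ is defined by an optimization over input distributions for single uses of the network. At and above the threshold, the exact centralized regret constant is attained. Below it, the best regret exponent is $1-b\Gamma$. For example, suppose that the links to and from the server flip each bit with probability $p$. Then the expected number of communication rounds that is necessary and sufficient is
\[
\frac{(1+o(1))\log T}{4(1-2p)\log\frac{1-p}{p}}.
\]

\emph{No instance-optimal algorithm exists} for regret plus communication cost (Corollary~\ref{cor:noopt}). The communication cost can be made negligible at any one instance, but not at all instances together. Hence no program that treats one instance at a time can describe the trade-off.

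Our algorithm takes from CExp$^2$ its sequence of initial exploration, guided exploration, check and fallback. The new algorithmic element is that the guided phase also verifies that the agents hold compatible estimates. To our knowledge, neither the characterization nor the threshold was known. Appendix~\ref{app:rw} credits the other ideas that we use.

\subsection{Paper Structure}

Section~\ref{sec:PF} defines the model, the constant $\Gamma$ and general team problems. Section~\ref{sec:alg} gives the algorithm, the theorems and examples. Section~\ref{sec:anal} proves the theorems from several lemmas, whose proofs are in the appendix.

\section{Problem formulation}\label{sec:PF}

There are $K\ge2$ arms and $M$ agents. At each time $t\in[T]$, agent $m$ plays an arm $\pi_m(t)$ and observes an independent Gaussian reward with mean $\mu_{\pi_m(t),m}$ and variance $1$. A known matrix $W=(w_{n,m})$ has nonnegative entries and columns that sum to one. We assume $w_{m,m}>0$ for all $m$, as in the lower bounds of \citet{RVK22}, and we exclude the identity matrix. Distinct agents $n,m$ form a \emph{dependent pair} if $w_{n,m}>0$.

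The mixed means are $\mu'_{k,m}=\sum_n w_{n,m}\mu_{k,n}$. Let $\Mc\subset\Rr^{K\times M}$ be the open set of instances in which every agent has a unique best arm $k^*_m=k^*_m(\mu)=\arg\max_k\mu'_{k,m}$. The gaps are $\Delta'_{k,m}=\mu'_{k^*_m,m}-\mu'_{k,m}$.

The network has a finite node set $V\supseteq[M]$. Nodes outside $[M]$, such as a server, have no arms. At each time, every node $v$ chooses an input $x_v$ from a finite set $\Xc_v$ that contains a \emph{silent} symbol $0$. It then receives an output with a known law $p_v(\cdot\mid x)$, where $x\in\Xc=\prod_v\Xc_v$. Given $x$, the outputs are independent of each other, of the rewards and of the past.

An output consists of finitely many independent components. Each component is either Gaussian with a fixed variance, or finitely valued with full support for every $x$. We write
\[
D_v(x,x')=\KL\big(p_v(\cdot\mid x)\,\|\,p_v(\cdot\mid x')\big)<\infty .
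\]
For $u\ne v$, draw an edge $u\to v$ if $D_v(0,x)>0$ for some $x$ in which only $u$ is not silent. We assume that this graph is strongly connected. The joint input $x$ costs $g(x)$, where $g(0)=0$ and $g(x)>0$ otherwise. The choice $g(x)=\mathbf 1\{x\ne0\}$ counts communication rounds.

An algorithm specifies, for every horizon $T$, the choices of each node as functions of that node's past observations and of a random seed shared by all nodes. Its regret and communication cost are
\[
\Rc_\mu(T)=\E_\mu\sum_{t=1}^T\sum_{m=1}^M\Delta'_{\pi_m(t),m},
\qquad
\Cc_\mu(T)=\E_\mu\sum_{t=1}^T g(x(t)).
\]
It has \emph{budget} $b$ if $\limsup_T\Cc_\mu(T)/\log T\le b$ for all $\mu\in\Mc$. It is \emph{uniformly efficient} if $\Rc_\mu(T)\le T^{o(1)}$ for all $\mu\in\Mc$.

\subsection{Regret Lower Bound and Agreement Capacity}

With the convention $q_{k^*_n,n}=\infty$, define
\begin{equation}\label{eq:csharp}
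\begin{gathered}
c^\sharp(\mu)=\min_{q>0}\ \sum_{n}\sum_{k\ne k^*_n}q_{k,n}\Delta'_{k,n}\\
\text{subject to}\quad
\sum_n w_{n,m}^2\Big(\frac1{q_{k,n}}+\frac1{q_{k^*_m,n}}\Big)\le\frac{(\Delta'_{k,m})^2}{2}
\qquad\forall m,\ \forall k\ne k^*_m ,
\end{gathered}
\end{equation}
and let $q^\mu$ be a minimizer. This is the Graves--Lai constant of the centralized problem. The constant $c^*$ of \citet{RVK22} bounds the two terms in the constraint separately, and $c^*\le c^\sharp\le2c^*$. The following facts are standard; Appendix~\ref{app:basic} contains a proof.

\begin{lemma}\label{lem:central}
\emph{(a)} A uniformly efficient algorithm has $\liminf_T\Rc_\mu(T)/\log T\ge c^\sharp(\mu)$, even if all observations are public.

\emph{(b)} Let $q$ be feasible in \eqref{eq:csharp} and fix $m$. Suppose that $\lambda_{k^*_n,n}=\mu_{k^*_n,n}$ whenever $w_{n,m}>0$, and that $\lambda'_{k,m}\ge\lambda'_{k^*_m,m}$ for some $k\ne k^*_m$. Then
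\[
\frac12\sum_{n:\,w_{n,m}>0}\ \sum_{l\ne k^*_n}q_{l,n}(\mu_{l,n}-\lambda_{l,n})^2\ge1 .
\]

\emph{(c)} If $\mu$ and $\nu$ have the same best arms and their gaps are within a factor $s\ge1$, then $s^2q^\mu$ is feasible for $\nu$, with objective at most $s^3c^\sharp(\mu)$. In particular, $c^\sharp$ is continuous on $\Mc$.
\end{lemma}

Call a partition $\Pi$ of $V$ \emph{splitting} if it separates some dependent pair. Let $B(v)$ be the block that contains $v$. Given a distribution $P$ on $\Xc$, draw $X^B\sim P$ independently for the blocks $B\in\Pi$, and set
\[
J_\Pi(P)=\E\sum_{v\in V}D_v\Big(X^{B(v)},\ \big(X_u^{B(u)}\big)_{u\in V}\Big).
\]
Each block acts as though the whole network were following its own draw. The quantity $J_\Pi(P)$ measures how far the resulting outputs are from what the nodes expect.

\begin{definition}\label{def:Gamma}
The \emph{agreement capacity} is
\[
\Gamma=\sup\Big\{\min_{\Pi\ \mathrm{splitting}}\ \sum_i t_iJ_\Pi(P_i)\ :\ \sum_i t_i\,\E_{X\sim P_i}[g(X)]\le1\Big\},
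\]
where the supremum is over finite families of weights $t_i\ge0$ and distributions $P_i$ on $\Xc$.
\end{definition}

We have $\Gamma<\infty$ because $J_\Pi(P)=\Oc(P(X\ne0))$. We have $\Gamma>0$ because every splitting partition is crossed by an edge, so that $J_\Pi(P)>0$ for the uniform distribution $P$.

\subsection{Team Problems}

A \emph{team problem} has a finite node set $V$ and finite action sets $A_v$. When the joint action $a\in A=\prod_vA_v$ is played, node $v$ privately observes a random vector with mean $\theta_v(a)$. Given $a$, the observations are independent of each other and of the past. There is no other means of communication, and algorithms are defined as above.

The observation of node $v$ follows a known exponential family with densities $\exp(\langle\xi,y\rangle-\psi_v(\xi))$, where $\psi_v$ is finite and strictly convex on a whole Euclidean space. The mean and the natural parameter $\xi$ are then continuous functions of each other. Let $d_v(y,y')$ be the KL divergence between the laws with means $y$ and $y'$.

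An instance is a table $\theta=(\theta_v(a))_{v,a}$, and the distance between two tables is $\max_{v,a}\|\theta_v(a)-\lambda_v(a)\|$. The instance lies in a known set $\Theta$, which is a countable union of compact sets. The loss $\ell_\theta(a)$ is a nonnegative vector that is continuous in $\theta$ and vanishes at exactly one joint action $a^*(\theta)$. It follows that $a^*$ is locally constant.

Let $\Lc_\theta(T)$ be the expected cumulative loss. A function $r$ on $\Theta$ is \emph{attainable} if some algorithm has $\limsup_T\Lc_\theta(T)/\log T\le r(\theta)$ for all $\theta$. Inequalities, limits and maxima of vectors are taken coordinatewise.

A \emph{profile} $\beta=(\beta^v)_{v\in V}\in\Theta^V$ gives each node a belief about the instance. A \emph{column} on $F\subseteq\Theta$ is a map $\alpha:F\to A$. It tells a node with belief $\theta$ to play its own part of $\alpha(\theta)$. Under a profile $\beta\in F^V$, the joint action actually played is therefore
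\[
\alpha[\beta]=\big(\alpha(\beta^v)_v\big)_{v\in V}.
\]
If the true instance is $\lambda$, the divergence between what node $v$ expects and what it observes is
\[
d_{v,\alpha}(\beta,\lambda)=d_v\big(\beta^v_v(\alpha(\beta^v)),\ \lambda_v(\alpha[\beta])\big).
\]
The map $a^*$ is itself a column, which we call the \emph{resting} column. Let $A^\circ=\{a^*[\beta]:\beta\in\Theta^V\}$. An instance $\lambda\in\Theta$ is a \emph{trap} for $\beta$ if
\[
a^*[\beta]\ne a^*(\lambda)\qquad\text{and}\qquad d_{v,a^*}(\beta,\lambda)=0\quad\text{for all }v .
\]
In a trap, the team plays a suboptimal action while every node sees exactly what it expects.

\begin{definition}\label{def:design}
Let $F\subseteq\Theta$ be finite. An \emph{$(r,\kappa)$-design} on $F$ is a vector of weights $z\in[0,\infty)^{A^F}$ such that
\begin{align}
\sum_\alpha z(\alpha)\,\ell_\theta(\alpha(\theta))&\le r(\theta)&&\text{for all }\theta\in F,\label{eq:loss}\\
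I_z(\beta,\lambda):=\sum_\alpha z(\alpha)\sum_v d_{v,\alpha}(\beta,\lambda)&\ge\kappa&&\text{for all }\beta\in F^V\text{ and all traps }\lambda\text{ for }\beta.\label{eq:evid}
\end{align}
\end{definition}

These constraints are linear in $z$, and the weight $z(a^*)$ has coefficient zero in all of them. We call $I_z$ the \emph{evidence}. For $|F|=1$ and $\kappa=1$, they are the constraints of \citet{GL97}. We use two assumptions.

\begin{assumption}[Signalling]\label{as:sig}
For $\theta\in\Theta$ and $a\in A^\circ$, draw an edge $u\to v$ if $\theta_v(a'_u,a_{-u})\ne\theta_v(a)$ for some $a'_u$. Each of these graphs is strongly connected.
\end{assumption}

\begin{assumption}[Stable traps]\label{as:trap}
If $\lambda$ is a trap for $\beta$ and $\beta_i\to\beta$, then for large $i$ there are traps $\lambda_i$ for $\beta_i$ with $\lambda_i\to\lambda$.
\end{assumption}

Assumption~\ref{as:trap} always holds when $\Theta$ is finite.

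The collaborative model is a team problem with $\Theta=\Mc$. An agent's action is an arm together with an input, a finitely valued output is encoded by indicator variables, and the loss is the pair (regret, communication cost). Every action in $A^\circ$ is silent, so Assumption~\ref{as:sig} follows from the connectivity of the network.

To describe the traps, put $k_n=k^*_n(\beta^n)$. Then $\lambda\in\Mc$ is a trap for $\beta$ exactly when
\begin{equation}\label{eq:trap}
\lambda_{k_n,n}=\beta^n_{k_n,n}\ \text{ for all }n\in[M],\qquad k^*_m(\lambda)\ne k_m\ \text{ for some }m .
\end{equation}
Assumption~\ref{as:trap} follows by overwriting the $M$ entries $\lambda_{k_n,n}$, since $\Mc$ is open and best arms are locally constant.

\subsection{Confidence Bounds}

We need to bound the chance that an average is far from its mean, and the chance that it is close to a wrong value. The proof of the next lemma is in Appendix~\ref{app:basic}.

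\begin{lemma}\label{lem:conf}
Let $\Theta_0\subseteq\Theta$ be compact. There is a constant $C_0>0$, and for each $\epsilon>0$ a constant $c_\epsilon>0$, with the following property. Let $y$ and $y_0$ be means of node $v$ that occur in $\Theta_0$, and let $\bar Y$ be the average of $n$ independent observations with mean $y$. Then
\[
\Pr(\|\bar Y-y\|>\epsilon)\le C_0e^{-c_\epsilon n},\qquad
\Pr(\|\bar Y-y_0\|\le\epsilon)\le e^{-n[d_v(y_0,y)-C_0\epsilon]_+}.
\]
\end{lemma}

\section{Learning over Noisy Networks: A Regret Minimization Algorithm}\label{sec:alg}

Our algorithm, \emph{double exploration with a handshake} (\alg), applies to any team problem that satisfies the two assumptions. Its initial phase costs $o(\log T)$, so it is too short to make the nodes agree with probability $1-1/T$. The guided phase is therefore designed to expose every harmful combination of beliefs. A node that notices a discrepancy raises an alarm. Alarms are rare, so they can be made very reliable at negligible expected cost.

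\subsection{Description of the \alg~Algorithm}

Let $r$ be continuous, let $\kappa\in(0,1]$, and suppose that every finite subset of $\Theta$ has an $(r,\kappa)$-design. Fix a compact set $\Theta_0\subseteq\Theta$ and $\eta>0$. Section~\ref{sec:anal} lets $\Theta_0$ grow and $\eta$ vanish with $T$. The other parameters are chosen in the following order.
\begin{enumerate}
\item Take $Q$ and $\epsilon$ from Lemma~\ref{lem:robust} below. Decrease $\epsilon$ so that any two instances of $\Theta_0$ within distance $\epsilon$ have the same $a^*$, and have values of $r$ within $\eta$ in each coordinate.
\item Take a finite $\epsilon/4$-net $F\subseteq\Theta_0$ of $\Theta_0$ and an $(r,\kappa)$-design $z$ on $F$. Set $z(a^*)=Q$.
\item Take $\delta$ and $c$ from Lemma~\ref{lem:sub} below. Set $\tau_1=\lceil\sqrt{\log T}\rceil$ and $\tau_2=\lceil(2/c)\log T\rceil$.
\end{enumerate}

\paragraph{The subroutine \textsc{Flood}$(n)$:} Each node starts with a flag, up or down, and a resting action. The resting actions form an element of $A^\circ$. There are $|V|$ sweeps, and in each sweep every node $u$ has a turn of $|A_u|$ blocks of $n$ steps. If its flag is up, $u$ plays its $i$th action in block $i$ of its turn. In all other cases, nodes play their resting actions. After the turn, a node $v\ne u$ raises its flag if two of its block averages from that turn differ by more than $\delta/2$.

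\paragraph{The subroutine \textsc{Estimate}$(n)$:} The nodes play every joint action $n$ times in a fixed order. Then, for each $\nu\in F$, they run \textsc{Flood}$(n)$ with a fixed element of $A^\circ$ as resting action. Node $v$ starts this flood with its flag up if and only if, for some $a$, its average under $a$ is farther than $\epsilon/2$ from $\nu_v(a)$. Each node returns the first $\nu$ for which its flag ended down, or a default element of $F$ if there is none.

\begin{lemma}\label{lem:sub}
There are $\delta,c,C>0$ such that, for every $\theta\in\Theta_0$ and conditionally on any past, each subroutine is \emph{correct} with probability at least $1-Ce^{-cn}$, in the following sense.
\begin{itemize}
\item In \textsc{Flood}$(n)$, if some flag starts up, then all flags end up. Otherwise no flag is raised and all nodes rest throughout.
\item In \textsc{Estimate}$(n)$, all nodes return the same $\nu\in F$, and $\nu$ is within $3\epsilon/4$ of $\theta$.
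\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:sub}. Algorithm~\ref{alg:1} combines the two subroutines with the design. Its timetable does not depend on the beliefs, so the nodes remain synchronized when they disagree.

\begin{algorithm}[ht]
\caption{\alg, as run by node $v$.}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Initial Exploration:} $\beta^v\gets\textsc{Estimate}(\tau_1)$. Lower the flag.
\STATE \textbf{Guided Exploration (handshake):}
\FOR{each column $\alpha$ with $z(\alpha)>0$, in a fixed order}
\STATE Play $\alpha(\beta^v)_v$ for $\lceil(1+\eta)z(\alpha)\log T\rceil$ steps.
\STATE Raise the flag if the average observation in this block is farther than $\epsilon$ from $\beta^v_v(\alpha(\beta^v))$.
\ENDFOR
\STATE \textbf{Alarm:} Run $\textsc{Flood}(\tau_2)$ with resting action $a^*(\beta^v)_v$.
\STATE \textbf{Exploitation/Switch:}
\IF{the flag is down}
\STATE Play $a^*(\beta^v)_v$ until time $T$.
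\ELSE
\STATE $\nu\gets\textsc{Estimate}(\tau_2)$. Play $a^*(\nu)_v$ until time $T$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Our first theorem says that \alg~attains every continuous guarantee that any algorithm attains.

\begin{theorem}\label{the:team}
Consider a team problem that satisfies Assumptions~\ref{as:sig} and~\ref{as:trap}. A continuous function $r$ is attainable if and only if every finite set $F\subseteq\Theta$ has an $(r,1)$-design.
\end{theorem}

The second theorem evaluates the trade-off in the collaborative model.

\begin{theorem}\label{the:main}
Consider the collaborative model of Section~\ref{sec:PF}, and let $b\ge0$.
\begin{itemize}
\item[(i)] If $b\Gamma\ge1$, there is an algorithm with budget $b$ such that
\[
\lim_{T\to\infty}\frac{\Rc_\mu(T)}{\log T}=c^\sharp(\mu)\qquad\text{for every }\mu\in\Mc .
\]
\item[(ii)] If $b\Gamma<1$, every algorithm with budget $b$ satisfies
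\[
\sup_{\mu\in\Mc}\ \limsup_{T\to\infty}\frac{\log\Rc_\mu(T)}{\log T}\ge1-b\Gamma .
\]
Moreover, some algorithm with budget $b$ has $\Rc_\mu(T)=\Oc(T^{1-b\Gamma})$ for every $\mu\in\Mc$.
\end{itemize}
\end{theorem}

Thus $1/\Gamma$ is the smallest budget of a uniformly efficient algorithm. No single instance is responsible for this cost, as the next result shows. Its proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:noopt}
For each $\mu\in\Mc$, the infimum of $\limsup_T(\Rc_\mu(T)+\Cc_\mu(T))/\log T$, over algorithms whose regret and cost are $\Oc(\log T)$ at every instance, equals $c^\sharp(\mu)$. No algorithm attains this infimum at every $\mu$.
\end{corollary}

\subsection{Examples of the Agreement Capacity}

The following values are derived in Appendix~\ref{app:ex}.

\begin{lemma}\label{lem:ex}
\emph{(a) Rounds through a server.} Suppose that each agent is joined to a server, in each direction, by a binary symmetric channel with crossover probability $p\in(0,1/2)$. If $g(x)=\mathbf 1\{x\ne0\}$, then $\Gamma=4(1-2p)\log\frac{1-p}{p}$.

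\emph{(b) Separate links.} Suppose that the network consists of independent directed links $e$, each with its own input, divergence $D_e\not\equiv0$ and cost $g_e$, and that $g=\sum_eg_e$. Let $\gamma_e=\sup\E D_e(X,X')/\E g_e(X)$, where $X,X'$ are i.i.d.\ inputs that are not always silent. Then
\[
\frac1\Gamma=\min_{y\ge0}\Big\{\sum_e\frac{y_e}{\gamma_e}\ :\ \sum_{e\text{ between }S\text{ and }V\setminus S}y_e\ge1\ \text{ for every }S\text{ that separates a dependent pair}\Big\}.
\]
Links in both directions count. A Gaussian link with noise variance $\sigma^2$ and cost $x^2$ has $\gamma_e=1/\sigma^2$.

\emph{(c) A shared medium.} Suppose that $V=[M]$, the inputs lie in $\{0,\pm1\}$, and $g(x)=\sum_ux_u^2$. If node $v$ receives $\sum_{u\ne v}x_u$ plus Gaussian noise of variance $\sigma^2$, then $\Gamma=(M-1)/\sigma^2$.
\end{lemma}

The program in (b) is the cut relaxation of the Steiner forest problem. For a comparison of architectures, let the dependent pairs connect $M\ge3$ agents, and let the noise be Gaussian. The energy required for optimal regret, divided by $\sigma^2\log T$, is $M$ through a server, $M/2$ on a ring or a complete graph, and $1/(M-1)$ on a shared medium.

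\section{Analysis}\label{sec:anal}

We first bound the loss of \alg~and show that every algorithm gives rise to a design. This proves Theorem~\ref{the:team}. We then construct designs for the collaborative model and prove that their communication cost is the least possible.

\paragraph{Loss of \alg:} We claim that if $r$ is continuous and every finite set has an $(r,\kappa)$-design, then some algorithm satisfies
\begin{equation}\label{eq:upper}
\Lc_\theta(T)\le(r(\theta)+o(1))\log T+3T^{1-\kappa}\max_{a\in A^\circ}\ell_\theta(a)\qquad\text{for every }\theta\in\Theta .
\end{equation}
A design only guards against exact traps. The next lemma, proved in Appendix~\ref{app:robust}, extends its protection to all instances in $\Theta_0$. It is essential that $Q$ and $\epsilon$ do not depend on $F$, because the net is chosen after $\epsilon$.

\begin{lemma}\label{lem:robust}
There are $Q,\epsilon>0$, depending only on $\Theta_0,r,\kappa,\eta$, with the following property. Let $F\subseteq\Theta_0$ be finite, and let $z$ be an $(r,\kappa)$-design on $F$ with $z(a^*)=Q$. Then, for all $\beta\in F^V$ and $\lambda\in\Theta_0$ with $a^*[\beta]\ne a^*(\lambda)$,
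\[
\sum_\alpha z(\alpha)\sum_v\big[d_{v,\alpha}(\beta,\lambda)-C_0\epsilon\big]_+\ge\frac{\kappa}{1+\eta}.
\]
\end{lemma}

Let the true instance be $\theta\in\Theta_0$. All estimates below are uniform over $\Theta_0$. After a deterministic time $T'=\Oc(\log T)$, the team repeats a single joint action $\hat a\in A^\circ$.

\emph{Up to time $T'$.} Let $\EE_T$ be the event that the initial estimate is correct, every handshake average is within $\epsilon/4$ of its mean, and the alarm flood is correct. By Lemmas~\ref{lem:conf} and~\ref{lem:sub}, $\Pr(\EE_T)\to1$.

On $\EE_T$, all nodes share a belief $\nu$ within $3\epsilon/4$ of $\theta$. No flag is raised in the handshake, and afterwards the team plays $a^*(\nu)=a^*(\theta)$. By \eqref{eq:loss}, the handshake would lose at most $(1+\eta)r(\nu)\log T+\Oc(1)$ under the loss $\ell_\nu$.

To pass from $\ell_\nu$ to $\ell_\theta$, let
\[
\ell_0=\min_{\theta\in\Theta_0,\ a\ne a^*(\theta)}\|\ell_\theta(a)\|_1>0,\qquad Z=1+\frac{\max_{\Theta_0}\|r\|_1}{\ell_0}.
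\]
By \eqref{eq:loss}, for every $\nu\in F$,
\begin{equation}\label{eq:mass}
\sum_{\alpha:\ \alpha(\nu)\ne a^*(\nu)}z(\alpha)\le Z .
\end{equation}
The bound $Z$ does not depend on $F$. We may therefore also require, when decreasing $\epsilon$ in step~1, that the losses of instances within distance $\epsilon$ differ by at most $\eta/Z$ in each coordinate. Both $\ell_\nu$ and $\ell_\theta$ vanish at $a^*(\nu)$. Hence the total loss on $\EE_T$ is at most
\[
(1+\eta)(r(\theta)+2\eta)\log T+\Oc(\sqrt{\log T}).
\]
The complement of $\EE_T$ contributes $o(1)\cdot\Oc(T')=o(\log T)$ to the expected loss up to time $T'$.

\emph{After time $T'$.} If $\hat a\ne a^*(\theta)$, then one of three events occurred.
\begin{enumerate}
\item The alarm flood was incorrect.
\item All nodes ran $\textsc{Estimate}(\tau_2)$, and it was incorrect.
\item We have $a^*[\beta]\ne a^*(\theta)$, and no flag was raised in the handshake.
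\end{enumerate}
For large $T$, each of the first two has probability at most $Ce^{-c\tau_2}\le1/T$.

For the third, condition on the initial phase, which fixes $\beta$. The joint action in block $\alpha$ is then $\alpha[\beta]$, and the averages are independent across blocks and nodes. By Lemmas~\ref{lem:conf} and~\ref{lem:robust}, all tests pass with probability at most
\[
\exp\Big(-(1+\eta)\log T\sum_\alpha z(\alpha)\sum_v[d_{v,\alpha}(\beta,\theta)-C_0\epsilon]_+\Big)\le T^{-\kappa}.
\]
Thus $\Pr(\hat a\ne a^*(\theta))\le3T^{-\kappa}$, which gives the last term of \eqref{eq:upper}.

Finally, take compact sets $\Theta_j\uparrow\Theta$ and $\eta_j=1/j$. Choose an increasing sequence $T_j$ such that, for $T\ge T_j$, the preceding bounds hold for $(\Theta_j,\eta_j)$ and their $o(\log T)$ terms total at most $(\log T)/j$. Using these parameters when $T_j\le T<T_{j+1}$ proves \eqref{eq:upper}. The case $\kappa=1$ is the sufficiency part of Theorem~\ref{the:team}.

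\paragraph{From algorithms to designs:} We run one copy of the algorithm on each instance of $F$, and splice the copies together by giving node $v$ its view in the copy $\beta^v$. This yields the following lemma, proved in Appendix~\ref{app:splice}.

\begin{lemma}\label{lem:splice}
Let $\kappa\in(0,1]$, and suppose that an algorithm has $\|\Lc_\theta(T)\|_1\le T^{1-\kappa+o(1)}$ for all $\theta\in\Theta$. For every finite $F\subseteq\Theta$ there are weights $z_T\ge0$ on $A^F$ such that
\[
\sum_\alpha z_T(\alpha)\ell_\theta(\alpha(\theta))=\frac{\Lc_\theta(T)}{\log T}\quad\text{for }\theta\in F,
\qquad
\liminf_{T\to\infty}I_{z_T}(\beta,\lambda)\ge\kappa ,
\]
where the inequality holds for every $\beta\in F^V$ and every trap $\lambda$ for $\beta$.
\end{lemma}

Suppose that $r$ is attainable, and apply the lemma with $\kappa=1$. Setting $z_T(a^*)=0$ affects neither conclusion. Every other column has a nonzero loss at some $\theta\in F$, so $z_T$ is bounded. Any subsequential limit is an $(r,1)$-design. This completes the proof of Theorem~\ref{the:team}.

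\paragraph{Designs for the collaborative model:} For $b=0$, the upper bound in Theorem~\ref{the:main} is trivial. Let $b>0$, $\kappa=\min\{1,b\Gamma\}$ and $r=(c^\sharp,b)$. Fix a finite set $F\subset\Mc$ and $\kappa'<\kappa$. By Definition~\ref{def:Gamma}, there are weights $t_i$ and distributions $P_i$ with
\[
\sum_it_i\E_{P_i}[g]\le b,\qquad \sum_it_iJ_\Pi(P_i)\ge\kappa'\quad\text{for every splitting }\Pi .
\]
We combine two kinds of columns.
\begin{itemize}
\item \emph{Exploration.} For $\nu\in F$, $n\in[M]$ and $k\ne k^*_n(\nu)$, take the resting column and change the arm of agent $n$ under belief $\nu$ to $k$. Its weight is $q^\nu_{k,n}$.
\item \emph{Signalling.} For $(x^\nu)_{\nu\in F}\in\Xc^F$, take the column that assigns to each $\nu$ its best arms and the input $x^\nu$. Its weight is $\sum_it_i\prod_{\nu\in F}P_i(x^\nu)$.
\end{itemize}
These weights satisfy \eqref{eq:loss}. To check \eqref{eq:evid}, let $\lambda$ be a trap for $\beta$, and let $\Pi$ group together the nodes with equal beliefs.

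If $\Pi$ is splitting, the network outputs in the signalling columns give evidence $\sum_it_iJ_\Pi(P_i)\ge\kappa'$.

If $\Pi$ is not splitting, take $m$ as in \eqref{eq:trap} and put $\nu=\beta^m$. Every agent $n$ with $w_{n,m}>0$ has belief $\nu$. By \eqref{eq:trap} and Lemma~\ref{lem:central}(b), the exploration columns give evidence at least $1$.

We thus have an $(r,\kappa')$-design. Its weights on non-resting columns are bounded by \eqref{eq:loss}, so a subsequential limit of them as $\kappa'\uparrow\kappa$ gives an $(r,\kappa)$-design. The function $r$ is continuous by Lemma~\ref{lem:central}(c), and $g$ vanishes on $A^\circ$. Therefore \eqref{eq:upper} gives
\[
\Cc_\mu(T)\le(b+o(1))\log T,\qquad \Rc_\mu(T)\le(c^\sharp(\mu)+o(1))\log T+\Oc(T^{1-\kappa}).
\]
Together with Lemma~\ref{lem:central}(a), this proves part (i) of Theorem~\ref{the:main} and the upper bound in part (ii).

\paragraph{Lower bound on the budget:} Suppose that an algorithm with budget $b$ has $\Rc_\mu(T)\le T^{1-\kappa+o(1)}$ for all $\mu$, where $\kappa\in(0,1]$. It remains to show that $\kappa\le b\Gamma$.

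We first find traps about which the rewards give no evidence at all. One family of instances must serve all splitting partitions at once. We will distinguish a block $B_\Pi$ in each splitting partition $\Pi$. Call a map $i:V\to\{1,2,\dots\}$ \emph{ordered} if, for some splitting $\Pi$, it is constant on each block of $\Pi$ and strictly smaller on $B_\Pi$ than on every other block.

\begin{lemma}\label{lem:fool}
There are blocks $B_\Pi$ and distinct instances $\mu^{(1)},\mu^{(2)},\ldots\in\Mc$ with the following property. For every ordered map $i$, the hybrid instance $\lambda_{k,n}=\mu^{(i(n))}_{k,n}$ lies in $\Mc$ and is a trap for the profile $\beta^v=\mu^{(i(v))}$.
\end{lemma}

The proof is in Appendix~\ref{app:fool}. Let $N=2^h$, and apply Lemma~\ref{lem:splice} to $F=\{\mu^{(1)},\dots,\mu^{(N)}\}$. In a hybrid, every agent's rewards follow its own belief. The evidence therefore depends only on the inputs $\xb=(x^1,\dots,x^N)\in\Xc^N$ that the columns prescribe.

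Merge the columns with equal inputs and discard the all-silent tuple, which gives no evidence. The budget bounds the remaining weights. A subsequential limit $z$ then satisfies
\begin{equation}\label{eq:limit}
\sum_{\xb}z(\xb)g(x^j)\le b,\qquad
\sum_{\xb}z(\xb)\sum_vD_v\Big(x^{i(v)},\big(x^{i(u)}_u\big)_{u\in V}\Big)\ge\kappa ,
\end{equation}
for all $j\in[N]$ and all ordered maps $i:V\to[N]$.

Under $z$, the inputs used at different instances may be correlated in any way. The last lemma, proved in Appendix~\ref{app:sym}, shows that for large $N$ such correlation does no better than the independent draws in Definition~\ref{def:Gamma}.

\begin{lemma}\label{lem:sym}
If $z\ge0$ satisfies \eqref{eq:limit}, then $\kappa\le b\Gamma+C/\sqrt h$, where $C$ depends on neither $h$ nor $z$.
\end{lemma}

Letting $h\to\infty$ completes the proof of Theorem~\ref{the:main}.

\section{Conclusion}

We characterized the logarithmic guarantees that a team with private observations can attain. For collaborative bandits over noisy networks, this gave the exact communication budget $\Gamma^{-1}\log T$ for optimal regret, and the exact regret exponent below that budget.

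The results are asymptotic and assume a known horizon. We make no claim of computational efficiency, since a design can be exponentially large in the size of the net. The proofs also use that the receivers' noises are independent, that listening is free, and that the budget holds in expectation. We leave open the trade-off when any of these three conditions fails.

\appendix

\section{Other related work}\label{app:rw}

Exact logarithmic regret for a single learner in structured problems was studied by \citet{ATA89}, \citet{GL97}, \citet{CMP17} and \citet{DM23}. Estimating the instance and then testing the estimate is a common device in that literature. In multi-player bandits, observed collisions act as a noiseless channel \citep{BP19}, and the centralized constant is attainable \citep{WPA20}. \citet{ZMCY26} use error exponents to synchronize two players through noisy rewards. \citet{LS22} show that instance-dependent guarantees must be traded against each other in multi-player bandits with no communication at all.

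\citet{MST23} study the minimax regret of one learner that receives its rewards over a Gaussian channel. \citet{SZ23} and \citet{KZ24} prove lower bounds on bits and on rounds, respectively, over noiseless links.

Several of our tools have classical origins. Traps are a version of self-confirming equilibria \citep{FL93}, and Assumption~\ref{as:sig} resembles the interdependence condition of \citet{MYP14}. A confirmation phase with a rarely used fallback appears in the feedback code of \citet{YI79}. Splicing is a statistical form of the cut-and-paste argument in communication complexity, and Lemma~\ref{lem:fool} plays the role of a fooling set \citep{KN97}. The halving argument in Lemma~\ref{lem:sym} follows ideas from Berlekamp's zero-rate bound \citep{SGB67} and from \citet{K90}.

Cost models with a free symbol were studied by \citet{V90}. For a single link, $\E D_e(X,X')$ is the sum of the mutual and lautum informations \citep{PV08}. When all cuts are constrained and the links are identical, the program in Lemma~\ref{lem:ex}(b) is the one that \citet{AES17} use as a lower bound for deterministic equality testing over noiseless links.

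\section{Proofs of Lemmas~\ref{lem:central} and~\ref{lem:conf}}\label{app:basic}

\paragraph{Lemma~\ref{lem:central}.} We start with (b). The hypothesis gives
\[
\Delta'_{k,m}\le\sum_nw_{n,m}\big[(\lambda_{k,n}-\mu_{k,n})+(\mu_{k^*_m,n}-\lambda_{k^*_m,n})\big],
\]
and the terms with index $(k^*_n,n)$ vanish. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
(\Delta'_{k,m})^2\le\sum_nw_{n,m}^2\Big(\frac1{q_{k,n}}+\frac1{q_{k^*_m,n}}\Big)\cdot\sum_{n:\,w_{n,m}>0}\ \sum_{l\ne k^*_n}q_{l,n}(\mu_{l,n}-\lambda_{l,n})^2 .
\end{equation}
The constraint in \eqref{eq:csharp} now gives (b).

For (a), assume that the lower limit is finite. Pass to a subsequence that attains it and along which, for all $k\ne k^*_n$, the expected number of plays of arm $k$ by agent $n$, divided by $\log T$, converges to some $q_{k,n}$. Let $H$ be the affine space of all $\lambda$ with $\lambda_{k^*_n,n}=\mu_{k^*_n,n}$ for every $n$.

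Let $\lambda\in H\cap\Mc$ have $k^*_m(\lambda)\ne k^*_m$. The event that agent $m$ plays $k^*_m$ at least $T/2$ times has probability $1-o(1)$ under $\mu$ and at most $T^{-1+o(1)}$ under $\lambda$. The chain rule and the data processing inequality therefore give
\[
\frac12\sum_n\sum_{l\ne k^*_n}q_{l,n}(\mu_{l,n}-\lambda_{l,n})^2\ge1 .
\]
Since the diagonal of $W$ is positive, the instances with ties lie in finitely many hyperplanes of $H$. By continuity, the inequality holds on each half-space $\{\lambda\in H:\lambda'_{k,m}\ge\lambda'_{k^*_m,m}\}$ with $k\ne k^*_m$.

Increasing $\lambda_{k,m}$ alone shows that $q_{k,m}>0$. Choosing the point of the half-space that gives equality in \eqref{eq:CS}, with all other entries equal to those of $\mu$, shows that $q$ is feasible in \eqref{eq:csharp}. This proves (a).

Part (c) follows by substituting $s^2q^\mu$ into the program for $\nu$. A scaling argument of this kind also appears in \citet{SV24}.

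\paragraph{Lemma~\ref{lem:conf}.} The natural parameters that occur in $\Theta_0$ form a compact set, and the Hessian of $\psi_v$ is bounded on its unit neighborhood. The Chernoff bound for each coordinate gives the first inequality.

Let $\xi$ and $\xi_0$ be the natural parameters of $y$ and $y_0$. The likelihood ratio of the sample under $y$ with respect to $y_0$ equals
\[
\exp\big(-n\,[\,d_v(y_0,y)+\langle\xi_0-\xi,\bar Y-y_0\rangle\,]\big).
\]
On the event $\|\bar Y-y_0\|\le\epsilon$, this is at most $\exp(-n[d_v(y_0,y)-C_0\epsilon])$, provided that $C_0$ bounds the diameter of the compact set. Integrating, and using that a probability is at most one, gives the second inequality.

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

For $\theta\in\Theta_0$ and $a\in A^\circ$, give the pair $(u,v)$ the strength $\max_{a'_u}\|\theta_v(a'_u,a_{-u})-\theta_v(a)\|$. Maximize, over strongly connected graphs on $V$, the smallest strength of an edge. The result is continuous in $\theta$, and it is positive by Assumption~\ref{as:sig}. By compactness, there is $\delta>0$ such that the edges of strength at least $\delta$ always form a strongly connected graph.

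In each block of a flood, the joint action is constant and determined by the past. By Lemma~\ref{lem:conf} and a union bound, all block averages are within $\delta/5$ of their means, except with probability $Ce^{-cn}$. Suppose that this event occurs.

In the turn of a node whose flag is down, averages differ by at most $2\delta/5$, so no flag is raised. In the turn of a node whose flag is up, each out-neighbor along an edge of strength at least $\delta$ sees a difference of at least $3\delta/5$, and raises its flag. After $|V|$ sweeps the flood is therefore correct.

For \textsc{Estimate}$(n)$, suppose that all $|F|$ floods are correct and that all initial averages are within $\epsilon/4$ of their means. After adjusting $C$ and $c$, this fails with probability at most $Ce^{-cn}$. All nodes then accept the same elements of $F$. A net point within $\epsilon/4$ of $\theta$ is accepted, and every accepted point is within $\epsilon/2+\epsilon/4$ of $\theta$.

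\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

Let $\gamma=\frac12(\kappa-\frac\kappa{1+\eta})$ and $e(\beta,\lambda)=\sum_vd_{v,a^*}(\beta,\lambda)$. Call a column \emph{active} for $\beta$ if $\alpha(\beta^v)\ne a^*(\beta^v)$ for some $v$. The bound \eqref{eq:mass} uses only \eqref{eq:loss}. It shows that the active columns have total weight at most $|V|Z$, whatever $F$ is.

We claim that there is $\rho>0$ with the following property. If $\beta\in\Theta_0^V$ and $\lambda\in\Theta_0$ satisfy $a^*[\beta]\ne a^*(\lambda)$ and $e(\beta,\lambda)<\rho$, then $\beta$ has a trap $\tilde\lambda$ such that
\begin{equation}\label{eq:close}
\big|d_v(\beta^v_v(a),\lambda_v(a'))-d_v(\beta^v_v(a),\tilde\lambda_v(a'))\big|\le\frac{\gamma}{|V|^2Z}\qquad\text{for all }v,a,a'.
\end{equation}
If not, there are counterexamples $(\beta_i,\lambda_i)$ with $e(\beta_i,\lambda_i)\to0$. By compactness, we may assume that they converge to some $(\beta,\lambda)$. Since $a^*$ is locally constant, $a^*[\beta]\ne a^*(\lambda)$ and $e(\beta,\lambda)=0$. Thus $\lambda$ is a trap for $\beta$. Assumption~\ref{as:trap} gives traps $\tilde\lambda_i\to\lambda$ for $\beta_i$. By continuity of $d_v$, they satisfy \eqref{eq:close} for large $i$, a contradiction.

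Set $Q=1/\rho$, and let $z,\beta,\lambda$ be as in the lemma. If $e(\beta,\lambda)\ge\rho$, the resting column contributes at least $1$ to $I_z(\beta,\lambda)$.

Otherwise, take $\tilde\lambda$ from the claim. Inactive columns contribute nothing to $I_z(\beta,\tilde\lambda)$, so the active ones contribute at least $\kappa$. By \eqref{eq:close}, they contribute at least $\kappa-\gamma$ to $I_z(\beta,\lambda)$.

In both cases, columns of total weight at most $|V|Z+Q$ contribute at least $\kappa-\gamma$. Choose $\epsilon$ so that $|V|C_0\epsilon(|V|Z+Q)\le\gamma$. The sum in the lemma is then at least $\kappa-2\gamma=\kappa/(1+\eta)$.

\section{Proof of Lemma~\ref{lem:splice}}\label{app:splice}

Run one copy of the algorithm on each $\theta\in F$. The copies use the same seed $U$ and have independent observation noise. Let $\alpha_t(\theta)$ be the joint action of copy $\theta$ at time $t$, and put
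\[
z_T(\alpha)=\frac1{\log T}\sum_{t=1}^T\Pr(\alpha_t=\alpha).
\]
The identity for the losses is immediate.

Fix $\beta$ and a trap $\lambda$. Let $O_{v,t}$ be the observation of node $v$ at time $t$ in copy $\beta^v$, and let $O_t=(O_{v,t})_v$. Let $\Qq$ be the law of the spliced history $(U,O_1,\dots,O_T)$, and let $\Pr_\lambda$ be the law of the history in a genuine run on $\lambda$.

A node's action depends only on $U$ and on its own past observations. On the spliced history, node $v$ therefore acts exactly as it does in copy $\beta^v$. The joint action at time $t$ is thus $\alpha_t[\beta]$. Under $\Pr_\lambda$, the conditional law of $O_t$ given this past is the product law with means $\lambda_v(\alpha_t[\beta])$.

Given the seed and the past of \emph{all} copies, $O_t$ has the product law with means $\beta^v_v(\alpha_t(\beta^v))$. Given only $(U,O_1,\dots,O_{t-1})$, its law is a mixture of such products. The chain rule and the convexity of the KL divergence give
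\[
\KL(\Qq\,\|\,\Pr_\lambda)\le\sum_{t=1}^T\E\sum_vd_{v,\alpha_t}(\beta,\lambda)=I_{z_T}(\beta,\lambda)\log T .
\]

Choose $v$ with $a^*(\beta^v)_v\ne a^*(\lambda)_v$. Let $G$ be the event that node $v$ plays $a^*(\beta^v)_v$ at least $T/2$ times. The complement of $G$ forces a loss of order $T$ at the instance $\beta^v$, and $G$ forces a loss of order $T$ at $\lambda$. By Markov's inequality,
\[
\Qq(G)=\Pr_{\beta^v}(G)\to1,\qquad \Pr_\lambda(G)\le T^{-\kappa+o(1)}.
\]
The data processing inequality now yields
\[
\KL(\Qq\,\|\,\Pr_\lambda)\ge\Qq(G)\log\frac1{\Pr_\lambda(G)}-\log2\ge(\kappa-o(1))\log T .
\]

\section{Proof of Lemma~\ref{lem:fool}}\label{app:fool}

For $\phi\in\Rr^M$ and $S\subseteq V$, write
\[
s_m(S)=\sum_{n\in S\cap[M]}w_{n,m}\phi_n,\qquad \Phi(S)=\sum_ms_m(S)\,s_m(V\setminus S).
\]
Choose magnitudes $t\in(0,\frac12]^M$ such that, for every choice of signs in $\phi_n=\pm t_n$:
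\begin{enumerate}
\item $s_m(S)\ne0$ whenever $S$ contains some $n$ with $w_{n,m}>0$;
\item $\Phi(S)\ne0$ whenever $S$ separates a dependent pair.
\end{enumerate}
This is possible because we only need to avoid the zeros of finitely many nonzero polynomials in $t$. For the second condition, suppose that $S$ separates $n$ and $m$, where $w_{n,m}>0$. The coefficient of $t_nt_m$ in $\Phi(S)$ then has absolute value $\sum_lw_{n,l}w_{m,l}\ge w_{n,m}w_{m,m}>0$.

Now choose the signs to minimize $\sum_ms_m(V)^2$. Reversing the signs on $S$ changes this quantity by $-4\Phi(S)$. Hence $\Phi(S)<0$ for every $S$ that separates a dependent pair.

Let $\Pi$ be splitting. One of its blocks $S$ separates a dependent pair, so for some agent $m=m_\Pi$ the numbers $s_m(S)$ and $s_m(V\setminus S)$ have opposite signs. Consequently, the numbers $s_m(B)$ with $B\in\Pi$ include both a positive and a negative value. Let $B_\Pi$ be a block for which $s_m(B_\Pi)$ and $s_m(V)$ have opposite signs.

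Let $\rho\in(0,\frac12]$ be the smallest nonzero value of $|s_m(S)|$ over all $m$ and $S$. Define
\[
\mu^{(j)}_{1,n}=\rho^j\phi_n,\qquad \mu^{(j)}_{2,n}=0,\qquad \mu^{(j)}_{k,n}=-1\quad(k\ge3).
\]
In all of these instances, the best arm of agent $m$ is $1$ if $s_m(V)>0$, and $2$ if $s_m(V)<0$.

Consider the hybrid $\lambda$ of a map $i$, and fix an agent $m$. Let $j=\min\{i(n):w_{n,m}>0\}$ and $S=\{n:i(n)=j\}$. Then
\[
|\lambda'_{1,m}-\rho^js_m(S)|\le\rho^{j+1}/2<\rho^j|s_m(S)| .
\]
So $\lambda'_{1,m}$ is nonzero and has the sign of $s_m(S)$. This shows that $\lambda\in\Mc$.

If $i$ is ordered through $\Pi$ and $m=m_\Pi$, then $s_m(S)=s_m(B_\Pi)$. The best arm of $m$ in $\lambda$ thus differs from its best arm in every $\mu^{(j)}$. The equalities in \eqref{eq:trap} hold by construction, so $\lambda$ is a trap.

\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

Identify a distribution on $\Xc$ with the vector of probabilities of its non-silent inputs. For a dyadic interval $I\subseteq[N]$, let $P_{\xb,I}$ be the empirical distribution of $(x^j)_{j\in I}$. With $b_0=b/\min_{x\ne0}g(x)$, the first condition in \eqref{eq:limit} gives
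\begin{equation}\label{eq:sparse}
\sum_{\xb}z(\xb)\|P_{\xb,I}\|_2^2\le\sum_{\xb}z(\xb)\|P_{\xb,I}\|_1\le b_0 .
\end{equation}

\emph{An interval with similar halves.} Define the Euclidean vector
\[
f_I=\Big(\big(\sqrt{z(\xb)}\,P_{\xb,I}\big)_{\xb},\ \sum_{\xb}z(\xb)P_{\xb,I}\Big).
\]
By \eqref{eq:sparse}, $\|f_I\|^2\le b_0+b_0^2$. If $I^-$ and $I^+$ are the left and right halves of $I$, then $f_I=\frac12(f_{I^-}+f_{I^+})$, and so
\[
\|f_{I^-}-f_I\|^2=\tfrac12\big(\|f_{I^-}\|^2+\|f_{I^+}\|^2\big)-\|f_I\|^2 .
\]
Average this identity over the intervals of each length, and sum over the $h$ lengths $2,4,\dots,N$. The right side telescopes. Hence some $I$ has $\|f_{I^-}-f_I\|\le\zeta:=\sqrt{(b_0+b_0^2)/h}$.

Fix this $I$, and write $P_{\xb}=P_{\xb,I}$ and $e_{\xb}=P_{\xb,I^-}-P_{\xb}$. The two halves have empirical distributions $P_{\xb}\pm e_{\xb}$, so $|e_{\xb}|\le P_{\xb}$ coordinatewise. Moreover,
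\begin{equation}\label{eq:small}
\sum_{\xb}z(\xb)\|e_{\xb}\|_2^2\le\zeta^2,\qquad\Big\|\sum_{\xb}z(\xb)e_{\xb}\Big\|_2\le\zeta .
\end{equation}

\emph{Averaging the constraints.} Fix a splitting $\Pi$. Define $\tilde J(P,P')$ in the same way as $J_\Pi$, except that the block $B_\Pi$ draws from $P$ and the other blocks draw from $P'$. Thus $\tilde J(P,P)=J_\Pi(P)$.

Give $B_\Pi$ a uniform index from $I^-$, and give each other block a uniform index from $I^+$, all independently. The resulting map is always ordered. Taking expectations in the second condition of \eqref{eq:limit} gives
\[
\sum_{\xb}z(\xb)\,\tilde J(P_{\xb}+e_{\xb},P_{\xb}-e_{\xb})\ge\kappa .
\]

\emph{Removing the asymmetry.} The function $\tilde J$ is a polynomial that does not depend on $h$, so its gradient is Lipschitz on bounded sets. Let $\Lambda(e)=\nabla\tilde J(0,0)\cdot(e,-e)$. The segment from $(P_{\xb},P_{\xb})$ to $(P_{\xb}+e_{\xb},P_{\xb}-e_{\xb})$ stays within distance $2\|P_{\xb}\|_2$ of the origin. Therefore
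\[
\big|\tilde J(P_{\xb}+e_{\xb},P_{\xb}-e_{\xb})-J_\Pi(P_{\xb})-\Lambda(e_{\xb})\big|\le C_1\|P_{\xb}\|_2\|e_{\xb}\|_2
\]
for a constant $C_1$ that depends only on the network.

Sum this with the weights $z(\xb)$. By \eqref{eq:small}, the linear terms total at most $\|\Lambda\|\zeta$ in absolute value. By the Cauchy--Schwarz inequality, \eqref{eq:sparse} and \eqref{eq:small}, the error terms total at most $C_1\sqrt{b_0}\,\zeta$. Since there are finitely many partitions,
\[
\sum_{\xb}z(\xb)J_\Pi(P_{\xb})\ge\kappa-C/\sqrt h\qquad\text{for every splitting }\Pi .
\]
The family $(z(\xb),P_{\xb})_{\xb}$ does not depend on $\Pi$, and $\sum_{\xb}z(\xb)\E_{P_{\xb}}[g]\le b$ by \eqref{eq:limit}. By Definition~\ref{def:Gamma}, the minimum of the left side over $\Pi$ is at most $b\Gamma$. (If $b=0$, both are zero.)

\section{Proof of Corollary~\ref{cor:noopt}}\label{app:cor}

By Lemma~\ref{lem:central}(a), the infimum is at least $c^\sharp(\mu)$. The same lemma shows that an algorithm attaining $c^\sharp$ at every instance would have budget $0$, which contradicts Theorem~\ref{the:main}(ii). It remains to approach $c^\sharp(\mu)$ at a given $\mu$.

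Fix $s>1$. Let $O\subset\Mc$ be an open sup-norm ball around $\mu$ in which the best arms are constant and the gaps are within a factor $s$ of those of $\mu$. Let $F\subset\Mc$ be finite. Use the exploration columns of Section~\ref{sec:anal}, with allocation $s^2q^\mu$ for $\nu\in O$ and $q^\nu$ for $\nu\notin O$. By Lemma~\ref{lem:central}(c), the regret coordinate of \eqref{eq:loss} is at most $s^6c^\sharp(\nu)$.

Let $D_0$ be the smallest positive value of $D_v(0,x)$. For each $\nu\in F\setminus O$ and each $x\ne0$, take the resting column and change the input under belief $\nu$ to $x$. Give this column the weight $1/D_0$. The communication coordinate of \eqref{eq:loss} is then zero on $O$ and equal to $\sum_xg(x)/D_0$ off $O$. It is bounded by a continuous function $b(\cdot)$, independent of $F$, with $b(\mu)=0$.

We check \eqref{eq:evid} with $\kappa=1$ in three cases.
\begin{itemize}
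\item If all beliefs are equal, Lemma~\ref{lem:central}(b) applies.
\item If all beliefs lie in $O$, then so does the hybrid $(\beta^n_{k,n})_{k,n}$. The allocation $s^2q^\mu$ is feasible for this hybrid, and Lemma~\ref{lem:central}(b) applies to it.
\item Otherwise, some belief $\nu\notin O$ is held by a proper subset of the nodes. There is an edge $u\to v$ with $\beta^u=\nu\ne\beta^v$. Let $x$ be an input that witnesses this edge. In the column indexed by $(\nu,x)$, the input $x$ is played while $v$ expects silence. This gives evidence $D_v(0,x)/D_0\ge1$.
\end{itemize}
By Theorem~\ref{the:team}, the pair $(s^6c^\sharp,b(\cdot))$ is attainable. Letting $s\downarrow1$ completes the proof.

\section{Proof of Lemma~\ref{lem:ex}}\label{app:ex}

Suppose first that the links are separate. A link inside a block carries the input that its receiver expects. A link between two blocks carries an independent copy of that input. Hence
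\begin{equation}\label{eq:links}
J_\Pi(P)=\sum_{e\text{ crossing }\Pi}j_e(P),\qquad j_e(P)=\E D_e(X_e,X'_e),
\end{equation}
where $X$ and $X'$ are independent with law $P$.

\emph{(a)} Put $d=(1-2p)\log\frac{1-p}p$ and $\rho_e=P(X_e=1)$. Then $j_e(P)=2d\rho_e(1-\rho_e)\le2d\,\E_P[g]$. Isolating one agent of a dependent pair cuts two links, so $\Gamma\le4d$. Conversely, let all links send $1$ together with probability $\rho$, and let all be silent otherwise. Every splitting partition cuts at least two links, so $\Gamma\ge4d(1-\rho)$. Let $\rho\to0$.

\emph{(b)} By scaling, $1/\Gamma$ is the infimum of the costs of the families $(t_i,P_i)$ with $\sum_it_iJ_\Pi(P_i)\ge1$ for all splitting $\Pi$. For such a family, put $y_e=\sum_it_ij_e(P_i)$. By \eqref{eq:links}, $y$ satisfies the cut constraints, and the cost of the family is at least $\sum_ey_e/\gamma_e$.

Conversely, let $y$ be feasible. For each $e$, take a distribution that uses only the link $e$ and nearly attains $\gamma_e$, and weight it so that it contributes $y_e$. Every splitting partition has a block that separates a dependent pair, so this family is feasible. Its cost is arbitrarily close to $\sum_ey_e/\gamma_e$.

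For a Gaussian link, $j_e=\mathrm{Var}(X_e)/\sigma^2\le\E[X_e^2]/\sigma^2$. Equality is approached by sending a nonzero symbol with small probability.

\emph{(c)} Let $\Pi$ have the two blocks $\{v\}$ and $V\setminus\{v\}$, where $v$ belongs to a dependent pair. By the Cauchy--Schwarz inequality,
\[
\sigma^2J_\Pi(P)=\mathrm{Var}\Big(\sum_{u\ne v}X_u\Big)+(M-1)\mathrm{Var}(X_v)\le(M-1)\,\E_P[g].
\]
Conversely, let all nodes send the same uniformly random sign, which costs $M$. For every partition with at least two blocks,
\[
2\sigma^2J_\Pi(P)=\sum_{B}|B|\Big((M-|B|)^2+\sum_{B'\ne B}|B'|^2\Big)=M\sum_B|B|(M-|B|)\ge2M(M-1).
\]
The two bounds give $\Gamma=(M-1)/\sigma^2$.

\end{document}
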